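# Imaginary Lagrange Multipliers and the Exact Resolution of Many Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized empirical likelihood can handle far more moment conditions than observations, but what the data reveal about their validity has remained open. We show that the violations of $r$ moment conditions can be learned collectively below the standard error $n^{-1/2}$ of any one of them. The device is the empirical likelihood product at an imaginary Lagrange multiplier. The observations are i.i.d. The moments need only have variances at most one and a covariance matrix whose spectral norm is at most a known constant.

For bounded means and $\log n\ll\log r\ll n$, the minimax Wasserstein risk for the empirical distribution of the $r$ population moments is asymptotic to $(\pi/2)(n\log r)^{-1/2}$, exactly as under independent Gaussian noise. Its order is $1/n$ once $\log r\gtrsim n$.

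We then allow a fixed fraction $\epsilon<1/2$ of the moments to be invalid by arbitrary amounts. For a fixed-dimensional parameter, Lipschitz moment functions, a quantitative majority rule and $1\ll\log r\ll n$, we construct a uniformly valid confidence set of diameter $O\{(n\log r)^{-1/2}\}$. An explicit sine formula bounds the pairs of parameter values that it can contain, and a Gaussian lower bound shows that the formula is sharp. For a common mean, the optimal worst-case interval length is asymptotic to $2\arcsin\{\epsilon/(1-\epsilon)\}(n\log r)^{-1/2}$.

## 1 Introduction

Empirical likelihood (EL) turns moment conditions into statistical inference without a parametric model for the data (Owen, 2001). Regularization has extended it to problems where the number $r$ of conditions grows exponentially with the sample size $n$. Chang, Tang and Wu (2018) penalize the Lagrange multiplier, and Chang, Chen, Tang and Wu (2021) develop confidence regions and specification tests. Chang, Tang and Zhu (2024) build a posterior distribution from the penalized EL. In their Section 5.1 they ask whether the penalty selects valid moments. They also identify an obstacle: it is unclear what validity should mean at a candidate parameter value other than the truth.

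The usual response to doubtful moments is to classify them; see Andrews (1999), Cheng and Liao (2015), Kang et al. (2016), and Chang, Shi and Zhang (2023). Exact classification requires every violation to be at least of order $(n^{-1}\log r)^{1/2}$, even for independent Gaussian data. Smaller violations can invalidate inference after selection (Leeb and Pötscher, 2005). For instrumental variables, Guo (2023) restores uniform coverage with intervals of length $O(n^{-1/2})$.

Finer information is available when the noise distribution is specified. Fourier methods for Gaussian means were developed by Jin (2008) and Cai and Jin (2010), and Wasserstein deconvolution rates by Dedecker and Michel (2013). Kotekal and Gao (2024) find the minimax rate for a common Gaussian mean when some coordinates are arbitrarily shifted. For a fixed fraction of shifts, their rate is $(n\log r)^{-1/2}$ in our notation, and they attribute the logarithmic gain to exact knowledge of the noise law. Diakonikolas et al. (2026) treat other specified laws, and Wang, Chai and Gao (2026) study adaptive Gaussian confidence intervals. For independent Bernoulli coordinates, Tian, Kong and Valiant (2017) and Vinayak et al. (2019) estimate the distribution of the means at the rates $1/n$ and $(n\log r)^{-1/2}$, in different ranges of $r$.

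A moment condition model supplies no such knowledge. Each moment has its own unknown law, which may be heavy-tailed and may depend on the size of its violation. The moments are also dependent. Deconvolution from replicates (Delaigle, Hall and Meister, 2008) needs a common error law, so it does not apply. Normal approximation is not uniform over laws with bounded variance. Even for light tails, it fails at the required frequencies when $\log r$ reaches order $n^{1/3}$.

We have two objectives: (i) to describe the validity of the moments at an arbitrary parameter value, and (ii) to infer the parameter when an unknown subset of the moments is invalid. For the first, we estimate the empirical distribution of the $r$ population moments, which is well defined at every candidate value. For the second, we bound from below the fraction of moments that a candidate value violates. Both constructions use the EL product with an imaginary multiplier. Its mean and covariance depend on the data distribution through two moments only.

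Our main finding is that, in both problems, bounds on second moments give the same leading minimax constant as an exactly Gaussian model. Suppose that the variances are at most one and the covariance matrix has spectral norm at most a known constant.

- Theorem 1 is a finite-sample, distribution-free deconvolution inequality.
- Theorem 2 gives the minimax Wasserstein risk $(\pi/2)(n\log r)^{-1/2}\{1+o(1)\}$ for bounded means and $\log n\ll\log r\ll n$. It gives the order $\{n\min(\log r,n)\}^{-1/2}$ whenever $r\ge n^{1/2+\eta}$ for a fixed $\eta>0$.
- Theorems 3 and 4 locate the threshold at which two parameter values can be distinguished when a fixed fraction of the moments is invalid. The upper bound assumes a fixed parameter dimension, a continuity condition, a majority rule and $1\ll\log r\ll n^\gamma$, where $\gamma=1$ for Lipschitz moments. It places no lower bound on the violations.

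To our knowledge, the distribution-free rates are new, and the two exact constants do not appear in the published Gaussian literature.

Section 2 presents the methodology, Section 3 the theory, and Section 4 a discussion. All proofs are in the supplementary material, which follows the references.

*Notation.* Write $[r]=\{1,\ldots,r\}$ and $\iota=\sqrt{-1}$. For a vector, $|\cdot|_q$ is the $L_q$-norm and $|\cdot|_0$ counts the nonzero entries. For a matrix, $\|\cdot\|$ is the spectral norm. We write $a_n\ll b_n$ if $a_n/b_n\to0$, and $a_n\asymp b_n$ if the ratio is bounded away from zero and infinity. The indicator function is $I(\cdot)$, and $W_1(F,F')=\int|F(x)-F'(x)|\,dx$ is the Wasserstein distance between distribution functions.

## 2 Methodology

### 2.1 Penalized Empirical Likelihood and Valid Moments

Let $x_1,\ldots,x_n$ be i.i.d., let $g(x;\theta)\in\mathbb R^r$ be an estimating function, and put $\mu(\theta)=\mathbb E\{g(x_i;\theta)\}$. Call moment $j$ *valid at* $\theta$ if $\mu_j(\theta)=0$. With the $L_1$ penalty, the penalized EL maximizes over $\lambda$ the left side of

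$$
\frac1n\sum_{i=1}^n\log\{1+\lambda^\top g(x_i;\theta)\}-\nu|\lambda|_1\le\sum_{j=1}^r|\lambda_j|\Big\{\Big|\frac1n\sum_{i=1}^ng_j(x_i;\theta)\Big|-\nu\Big\}.
$$

If $\nu$ exceeds the absolute sample means of all valid moments, this inequality shows that any nonzero maximizer has an invalid moment in its support. A real multiplier therefore points to large violations, and its support does not estimate the valid set.

We take as our target the distribution of all the violations,

$$
F_\mu(x)=\frac1r\sum_{j=1}^rI(\mu_j\le x),\qquad\mu=\mu(\theta).
$$

Fix $\theta$ and write $y_i=g(x_i;\theta)$. For $1\le K\le r$, let $\mathcal P(K)$ be the class of laws on $\mathbb R^r$ whose covariance matrix $\Sigma$ satisfies

$$
\max_{j\in[r]}\Sigma_{jj}\le1\quad\text{and}\quad\|\Sigma\|\le K.
$$

Both $r$ and $K$ may depend on $n$, and $K$ is known. Throughout,

$$
L=\log(r/K),\qquad\omega_n=(nL)^{1/2}.
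$$

### 2.2 Imaginary Lagrange Multipliers

Consider the marginal EL product $\Pi_j=\prod_{i=1}^n(1+\iota\lambda y_{ij})$ with $\lambda\in\mathbb R$, and put $z_j=1+\iota\lambda\mu_j$. Independence of the observations gives the exact identities

$$
\mathbb E(\Pi_j)=z_j^n,\qquad\mathbb E(\Pi_j\overline{\Pi_k})=(z_j\bar z_k+\lambda^2\Sigma_{jk})^n.
$$

With $\lambda=\xi/n$ and small $\mu_j$, the mean is close to $e^{\iota\xi\mu_j}$. Thus the product removes the noise without knowing its law. Products of this form are the device in McLeish's (1974) proof of the martingale central limit theorem; here they serve as estimators.

By comparison, the Gaussian correction at frequency $tn^{1/2}$ is $\exp(\iota tn^{1/2}\bar y_j+t^2/2)$. For centered unit Poisson data its mean is $\exp\{-\iota t^3/(6n^{1/2})+O(t^4/n)\}$. The bias does not vanish when $t^2\asymp n^{1/3}$.

To handle large $\mu_j$, we center the product. Suppose there are $m+N$ observations, and reserve the first $m$. For $k\in[m]$, form $k$ disjoint blocks of size $\lfloor m/k\rfloor$ from them. Let $I_{jk}$ be the closed interval of radius $8(k/m)^{1/2}$ about a median of the $k$ block means of coordinate $j$. Let $c_j$ be the midpoint of $\bigcap_{l=k}^mI_{jl}$, for the least $k$ that makes this set nonempty. This construction follows Devroye et al. (2016). Define

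$$
U_j(\xi)=e^{\iota\xi c_j}\prod_{i=m+1}^{m+N}\Big\{1+\frac{\iota\xi(y_{ij}-c_j)}N\Big\},\qquad|\xi|\le\omega:=tN^{1/2},\tag{1}
$$

where $t$ is a tuning parameter.

### 2.3 Algorithms

#### 2.3.1 Algorithm 1

The first algorithm estimates $F_\mu$ when $|\mu|_\infty\le B$ for a known $B$.

1. With $N=n-m$, compute the functions $U_j$ in (1).
2. For $|x|\le B$, set
$$
\tilde F(x)=\frac12+\frac1{2r}\sum_{j=1}^r\int_0^1\cot(\pi u/2)\,\mathrm{Im}\{e^{\iota u\omega x}U_j(-u\omega)\}\,du.
$$
3. Return the distribution $\hat F$ with quantile function
$$
\hat Q(v)=-B+\int_{-B}^BI\{\tilde F(x)<v\}\,dx,\qquad0<v<1.
$$

The cotangent weight comes from the classical best $L_1$ approximation of the sign function by band-limited functions; see Vaaler (1985). Step 3 is monotone rearrangement, as in Chernozhukov, Fernández-Val and Galichon (2009).

#### 2.3.2 Algorithm 2

For $x\in\mathbb R$ and $h\in\mathbb R^r$, define

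$$
s(x)=\sin\Big\{\frac{\min(|x|,\pi)}2\Big\},\qquad\kappa(x)=\frac{s(x)}{1+s(x)},\qquad d_\omega(h)=\frac1r\sum_{j=1}^r\kappa(\omega h_j).\tag{2}
$$

Let $\mathcal F\subset\mathbb R^r$ be a finite set of candidates for $\mathbb E(y_i)$. For $f,f'\in\mathcal F$, put $h=f'-f$ and $\xi_j=\mathrm{sgn}(h_j)\min(\omega,\pi/|h_j|)$, with $\xi_j=0$ if $h_j=0$. Set

$$
\hat T(f,f')=\frac1r\sum_{j=1}^r\frac{\mathrm{Im}\{e^{-\iota\xi_j(f_j+f_j')/2}U_j(\xi_j)\}}{1+s(\omega h_j)},\qquad
\hat R(f)=\max_{f'\in\mathcal F}\{d_\omega(f'-f)+\hat T(f,f')\}.\tag{3}
$$

Proposition 1 shows that, up to a small error, $\hat R(f)$ is a lower bound on the fraction of coordinates at which $f$ is wrong. Building an estimator from pairwise tests is in the spirit of Birgé (2006).

Now let $\theta$ range over $\Theta\subset\mathbb R^p$, and let $\epsilon$ bound the fraction of invalid moments. With $\gamma$ as in Condition 2 below, take

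$$
A=\min\Big\{L,\Big(\frac{n^\gamma}{\log r}\Big)^{1/10}\Big\},\quad m=\lceil n/A\rceil,\quad N=n-2m,\quad t^2=L-L^{1/2},\quad\delta=\frac1{A^2\omega}.\tag{4}
$$

Let $\Theta_n$ be a maximal $\delta$-separated subset of $\Theta$. Let $\bar g(\theta)$ be the average of $g(x_i;\theta)$ over the first $m$ observations.

1. Choose $\tilde\theta\in\Theta_n$ to minimize the number of $j$ with $|\bar g_j(\theta)|>Am^{-1/2}$.
2. Put $\mathcal N=\{\theta\in\Theta_n:|\theta-\tilde\theta|_2\le A^2m^{-1/2}\}$ and $f(\theta)=\bar g(\tilde\theta)-\bar g(\theta)$.
3. Compute (3) for $\mathcal F=f(\mathcal N)$, using $y_i=g(x_i;\tilde\theta)$ on the remaining $m+N$ observations.
4. Return a minimizer $\hat\theta_n$ of $\hat R\{f(\theta)\}$ over $\mathcal N$. Also return the set $\mathcal C_n$ of points of $\Theta$ within distance $\delta$ of some $\theta\in\mathcal N$ with $\hat R\{f(\theta)\}\le\epsilon+1/A$.

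The estimator $\hat\theta_n$ does not use $\epsilon$.

## 3 Theoretical Analysis

### 3.1 Properties of the Products and the Distribution Estimator

**Theorem 1.** *Let $y_1,\ldots,y_{m+N}$ be i.i.d. with law in $\mathcal P(K)$ and any mean $\mu\in\mathbb R^r$, and let $1\le t^2\le m/1024$. There is an event $\mathcal G$ with $\mathbb P(\mathcal G)\ge1-2re^{-m}$ and the following property. For any nonrandom collection of $M$ pairs $(a,\xi)\in\mathbb C^r\times\mathbb R^r$ with $|a|_\infty\le1$ and $|\xi|_\infty\le\omega$,*

$$
\mathbb E\bigg[I(\mathcal G)\max_{(a,\xi)}\Big|\frac1r\sum_{j=1}^ra_j\{U_j(\xi_j)-e^{\iota\xi_j\mu_j}\}\Big|\bigg]\le C\bigg\{\frac{t^2}m+\Big(\frac{MKe^{t^2}}r\Big)^{1/2}\bigg\},
$$

*where $C$ is a universal constant.*

When $r/K\to\infty$ and $\log r\ll n$, we can take $\log r\ll m\ll n$ and $t^2=L-L^{1/2}$. The Fourier transform of $F_\mu$ is then estimable at each frequency up to $\{1-o(1)\}\omega_n$.

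For example, integrating over the frequency shows that

$$
\frac1r\sum_{j=1}^r\int_{-1}^1(1-|u|)U_j(u\omega)\,du=\frac1r\sum_{j=1}^r\Big\{\frac{\sin(\omega\mu_j/2)}{\omega\mu_j/2}\Big\}^2+o_{\rm p}(1).
$$

The left side consistently estimates the fraction of valid moments whenever the smallest nonzero $|\mu_j|$ is of larger order than $1/\omega_n$. For fixed $K$, this scale is smaller by a factor $\log r$ than the one needed to classify the moments exactly.

Let $\mathcal W_n=\inf_{\check F}\sup\mathbb E\{W_1(\check F,F_\mu)\}$. The infimum is over all estimators based on $n$ observations. The supremum is over laws in $\mathcal P(K)$ with $|\mu|_\infty\le B$.

**Theorem 2.** (i) *Suppose that $r/K\to\infty$, $\log r\ll n$ and $\log(nB^2)\ll L\ll nB^2$. Then*

$$
\mathcal W_n=\frac{\pi+o(1)}{2\{n\log(r/K)\}^{1/2}}.
$$

*Algorithm 1 attains this risk with $m=\lceil(n\log r)^{1/2}\rceil$ and $t^2=L-\{L\log(nB^2)\}^{1/2}$. The lower bound already holds for Gaussian laws with one known covariance matrix, which is the identity when $K=1$.*

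(ii) *Let $B$, $K$ and $\eta>0$ be fixed, and let $r\ge n^{1/2+\eta}$. Then*

$$
\mathcal W_n\asymp\{n\min(\log r,n)\}^{-1/2}.
$$

Part (i) says that unknown, unequal and heavy-tailed noise laws cost nothing to first order. Part (ii) shows that the rates known for independent Bernoulli coordinates hold over all of $\mathcal P(K)$.

### 3.2 Properties of the Confidence Set

We begin with a finite-sample result, which requires no structure on the candidates.

**Proposition 1.** *Under the assumptions of Theorem 1, let $\mathcal F\subset\mathbb R^r$ be finite and nonrandom. For all $f,f'\in\mathcal F$,*

$$
2d_\omega(f-f')\le\hat R(f)+\hat R(f')\quad\text{and}\quad\hat R(f)\le\frac1r\sum_{j=1}^r\min(1,\omega|\mu_j-f_j|)+\mathcal E,
$$

*where $\mathcal E\ge0$ does not depend on $f$ and $\mathbb E\{I(\mathcal G)\mathcal E\}\le C\{t^2/m+|\mathcal F|(Ke^{t^2}/r)^{1/2}\}$.*

For Algorithm 2, fix a compact $\Theta\subset\mathbb R^p$ and constants $\epsilon\in(0,1/2)$, $\gamma\in(0,1]$ and $c_0,C_0>0$.

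**Condition 1.** The law of $g(x_i;\theta)$ belongs to $\mathcal P(K)$ for every $\theta\in\Theta$. The true value $\theta_0\in\Theta$ satisfies $|\mu(\theta_0)|_0\le\epsilon r$.

**Condition 2.** Each $\mu_j$ is $C_0$-Lipschitz on $\Theta$. With $\mathbb G_{kj}(\theta)=k^{-1/2}\sum_{i=1}^k\{g_j(x_i;\theta)-\mu_j(\theta)\}$, for all $j\in[r]$, $k\ge1$ and $\varrho>0$,

$$
\mathbb E\Big\{\sup_{\theta\in\Theta:\,|\theta-\theta_0|_2\le\varrho}|\mathbb G_{kj}(\theta)-\mathbb G_{kj}(\theta_0)|\Big\}\le C_0\varrho^\gamma.
$$

**Condition 3.** For each $\theta\in\Theta$, at least $(2\epsilon+c_0)r$ indices $j$ satisfy $|\mu_j(\theta)-\mu_j(\theta_0)|\ge c_0|\theta-\theta_0|_2$.

Section A of the supplementary material discusses these conditions. Let $\mathcal M_n$ be the class of pairs of a data law and a true value that satisfy them. Define

$$
D_n(\theta,\theta')=\frac1r\sum_{j=1}^r\kappa\big[\omega_n\{\mu_j(\theta)-\mu_j(\theta')\}\big].
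$$

**Theorem 3.** *Suppose that $r/K\to\infty$ and $\log r\ll n^\gamma$. There is a nonrandom sequence $\eta_n\to0$ such that the following hold with probability tending to one, uniformly over $\mathcal M_n$.*

(i) *The set $\mathcal C_n$ contains $\theta_0$ and $\hat\theta_n$, and $|\theta-\theta_0|_2\le\pi/(c_0\omega_n)$ for every $\theta\in\mathcal C_n$.*

(ii) *$D_n(\theta,\theta')\le\epsilon+\eta_n$ for all $\theta,\theta'\in\mathcal C_n$.*

(iii) *$D_n(\hat\theta_n,\theta_0)\le|\mu(\theta_0)|_0/r+\eta_n$.*

In particular, the diameter of $\mathcal C_n$ is $o_{\rm p}(n^{-1/2})$, although a fixed fraction of the moments may be violated at the undetectable order $n^{-1/2}$. The next theorem shows that the threshold in (ii) is sharp when $\log K\ll\log r$.

**Theorem 4.** *Let $g(x;\theta)=x-f(\theta)$ for any known $f:\Theta\to\mathbb R^r$. Let $x_i$ be Gaussian with identity covariance matrix and mean $f(\theta_0)+b$, where $|b|_0\le\epsilon r$, and take $K=1$. Suppose that $r\to\infty$ and*

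$$
\limsup_{n\to\infty}D_n(\theta_n,\theta_n')<\epsilon.
$$

*Then there are priors on $\{b:|b|_0\le\epsilon r\}$, under $\theta_0=\theta_n$ and under $\theta_0=\theta_n'$, for which the total variation distance between the two marginal laws of the sample tends to zero. Consequently, any confidence set with uniform asymptotic coverage $1-\alpha$ contains both points with probability at least $1-2\alpha-o(1)$, under some law in the model.*

Theorems 3 and 4 refine the classical majority rule. A moment whose means at the two values differ by at least $\pi/\omega_n$ contributes $1/2$ to $rD_n$. If all differences are zero or this large, then $D_n>\epsilon$ says that more than $2\epsilon r$ moments differ. The function $\kappa$ gives the exact fractional contribution of a smaller difference.

**Corollary 1.** *Let $g(x;\theta)=x-\Gamma\theta$ on the unit ball of $\mathbb R^p$, where $\Gamma$ is known, has rows $\Gamma_j^\top$, and satisfies Conditions 2 and 3. Suppose that $1+\log K\ll\log r\ll n$. For a unit vector $u$, put*

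$$
w_n=\max\Big\{u^\top h:\ \frac1r\sum_{j=1}^r\kappa(\Gamma_j^\top h)\le\epsilon\Big\}.
$$

*With probability tending to one uniformly over $\mathcal M_n$, the convex hull of $u^\top\mathcal C_n$ covers $u^\top\theta_0$ and has length at most $\{w_n+o(1)\}(n\log r)^{-1/2}$. Conversely, fix $\eta>0$ and $\alpha<1/2$. Under some law in $\mathcal M_n$, any interval with uniform asymptotic coverage $1-\alpha$ has length at least $(w_n-\eta)(n\log r)^{-1/2}$ with probability at least $1-2\alpha-o(1)$.*

*For a common mean, $g_j(x;\theta)=x_j-\theta$, one has $w_n=2\arcsin\{\epsilon/(1-\epsilon)\}$.*

A shock shared by all moments makes $\|\Sigma\|$ of order $r$ and restores the usual $n^{-1/2}$ scale. In the following example, the method then gives an oracle property that is uniform over the violations.

**Corollary 2.** *Let $x_{ij}=\theta_0+b_j+\psi_i+e_{ij}$, where $|b|_0\le\epsilon r$ and $|b|_\infty\le B$ for a fixed known $B$. Let the vectors $e_i$ be i.i.d. with mean zero and law in $\mathcal P(K)$. If $r/K\to\infty$ and $\log r\ll n$, there is an estimator with*

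$$
\check\theta=\theta_0+\frac1n\sum_{i=1}^n\psi_i+o_{\rm p}(n^{-1/2}),
$$

*uniformly over $b$ and the law of $e_i$. The infeasible average over the valid coordinates has the same expansion.*

## 4 Discussion

Many moment conditions can be assessed together at a scale where none can be assessed alone. Replication takes the place of knowledge of the noise law, and the imaginary multiplier extracts this information using two moments only.

The results have limits. The variance bound and $K$ must be known, and they apply to the invalid moments as well. The optimality statements are worst-case statements with $\epsilon$ fixed. They do not cover vanishing fractions or fractions tending to $1/2$, for which Kotekal and Gao (2024) give Gaussian rates. Condition 3 excludes designs in which every moment is weak. Finally, the tuning in (4) is chosen for the asymptotic analysis, and we have not studied it numerically.

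## References

Andrews, D. W. K. (1999). Consistent moment selection procedures for generalized method of moments estimation. *Econometrica*, 67, 543–564.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 42, 273–325.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.*, 38, 100–145.

Chang, J., Chen, S. X., Tang, C. Y. and Wu, T. T. (2021). High-dimensional empirical likelihood inference. *Biometrika*, 108, 127–147.

Chang, J., Shi, Z. and Zhang, J. (2023). Culling the herd of moments with penalized empirical likelihood. *J. Bus. Econ. Statist.*, 41, 791–805.

Chang, J., Tang, C. Y. and Wu, T. T. (2018). A new scope of penalized empirical likelihood with high-dimensional estimating equations. *Ann. Statist.*, 46, 3185–3216.

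Chang, J., Tang, C. Y. and Zhu, Y. (2024). Bayesian penalized empirical likelihood and Markov chain Monte Carlo sampling. arXiv:2412.17354.

Cheng, X. and Liao, Z. (2015). Select the valid and relevant moments: an information-based LASSO for GMM with many moments. *J. Econometrics*, 186, 443–464.

Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. *Biometrika*, 96, 559–575.

Dedecker, J. and Michel, B. (2013). Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *J. Multivariate Anal.*, 122, 278–291.

Delaigle, A., Hall, P. and Meister, A. (2008). On deconvolution with repeated measurements. *Ann. Statist.*, 36, 665–685.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.*, 44, 2695–2725.

Diakonikolas, I., Iakovidis, G., Kane, D. M. and Liu, S. (2026). Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.

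Guo, Z. (2023). Causal inference with invalid instruments: post-selection problems and a solution using searching and sampling. *J. R. Statist. Soc. B*, 85, 959–985.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *J. R. Statist. Soc. B*, 70, 461–493.

Kang, H., Zhang, A., Cai, T. T. and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *J. Amer. Statist. Assoc.*, 111, 132–144.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory*, 21, 21–59.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.*, 2, 620–628.

Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*, 37, 267–302.

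Owen, A. B. (2001). *Empirical Likelihood*. Chapman and Hall/CRC.

Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *Advances in Neural Information Processing Systems*, 30.

Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.*, 12, 183–216.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. *Proceedings of the 36th International Conference on Machine Learning*.

Wang, Q., Chai, S. and Gao, C. (2026). Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992.

# Supplementary Material

Below, $C$ and $c$ are positive constants that may change between uses, and "w.p.a.1" means with probability approaching one. The function $\kappa$ in (2) is even, $1/2$-Lipschitz and at most $1/2$. On $[0,\infty)$ it is nondecreasing and concave, with $\kappa(0)=0$. Hence $\kappa(vx)\le v\kappa(x)$ for $v\ge1$.

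## A Discussion of the Technical Conditions

Condition 1 allows violations of any size. Its covariance bound is an upper eigenvalue condition like Condition 2(b) of Chang, Tang and Zhu (2024). We impose it at every $\theta$, allow $K$ to grow, and need no lower eigenvalue bound. Other known variance bounds reduce to one by rescaling.

The empirical process in Condition 2 has zero increments when $g(x;\theta)=x-f(\theta)$. Condition 2 holds with $\gamma=1$ if each $g_j(x;\cdot)$ is Lipschitz and the Lipschitz constants have uniformly bounded second moments. It holds with $\gamma=1/2$ for quantile moments $I(x_j\le\Gamma_j^\top\theta)-q$ with bounded densities and bounded $\Gamma_j$. These facts follow from the maximal inequalities in Theorems 2.14.1 and 2.14.2 of van der Vaart and Wellner (1996).

Condition 3 is a majority rule with a margin. If $\mu(\theta)$ and $\mu(\theta_0)$ differ in at most $2\lfloor\epsilon r\rfloor$ coordinates, suitable violations make both values admissible. Thus the factor $2$ cannot be reduced.

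## B Proof of Theorem 1

Put $\Delta_j=\mu_j-c_j$, $\zeta_j=t^2\Delta_j^2\exp(t^2\Delta_j^2/2)$ and $\mathcal G=\{\max_j|\Delta_j|\le16\}$. Let $\mathbb E_*$ denote expectation given the first $m$ observations, and let $Z_j(\xi)=U_j(\xi)-\mathbb E_*\{U_j(\xi)\}$. We use two lemmas, proved in Section H.

**Lemma 1.** *We have $\mathbb P(\mathcal G)\ge1-2re^{-m}$. If $t^2\le m/1024$, then for every $j$,*

$$
\mathbb E\{I(\mathcal G)e^{t^2\Delta_j^2}\}\le C\quad\text{and}\quad\mathbb E\{I(\mathcal G)\zeta_j\}\le Ct^2/m.
$$

**Lemma 2.** *For nonrandom $a\in\mathbb C^r$ and $\xi\in\mathbb R^r$,*

$$
\mathbb E_*\Big|\sum_{j=1}^ra_jZ_j(\xi_j)\Big|^2\le K\sum_{j=1}^r|a_j|^2\min(1,\xi_j^2/N)\exp\{\xi_j^2(1+\Delta_j^2)/N\}.
$$

Let $\rho_j(\xi)=e^{-\iota\xi\Delta_j}(1+\iota\xi\Delta_j/N)^N$. By independence, $\mathbb E_*\{U_j(\xi)\}=e^{\iota\xi\mu_j}\rho_j(\xi)$, so

$$
U_j(\xi)=e^{\iota\xi\mu_j}+e^{\iota\xi\mu_j}\{\rho_j(\xi)-1\}+Z_j(\xi).\tag{B.1}
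$$

We have $\rho_j(0)=1$, $|\rho_j(\xi)|\le\exp\{\xi^2\Delta_j^2/(2N)\}$, and

$$
\rho_j'(\xi)=\rho_j(\xi)\,\frac{\xi\Delta_j^2/N}{1+\iota\xi\Delta_j/N}.
$$

Since $\omega^2=t^2N$, it follows for $|u|\le1$ that

$$
\Big|\frac d{du}\rho_j(u\omega)\Big|\le|u|\zeta_j,\qquad|\rho_j(u\omega)-1|\le u^2\zeta_j/2.\tag{B.2}
$$

Thus the second term of (B.1) contributes at most $r^{-1}\sum_j\zeta_j$, simultaneously for all pairs $(a,\xi)$. By Lemma 1, its expectation on $\mathcal G$ is at most $Ct^2/m$.

The event $\mathcal G$ depends only on the first $m$ observations. Lemmas 1 and 2 therefore give, for each pair,

$$
\mathbb E\bigg\{I(\mathcal G)\Big|\frac1r\sum_{j=1}^ra_jZ_j(\xi_j)\Big|^2\bigg\}\le\frac{CKe^{t^2}}r\min(1,|\xi|_\infty^2/N).\tag{B.3}
$$

Bound the squared maximum over the $M$ pairs by the sum of the squares, and apply Jensen's inequality. This gives the theorem. $\Box$

## C Proof of Theorem 2

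### C.1 Upper bounds

We need a classical identity, whose proof is included in Section H.

**Lemma 3.** *The function $S(x)=\int_0^1\cot(\pi u/2)\sin(ux)\,du$ satisfies $\int_{\mathbb R}|S(x)-\mathrm{sgn}(x)|\,dx=\pi$.*

The quantile function of $F_\mu$ is $Q(v)=-B+\int_{-B}^BI\{F_\mu(x)<v\}\,dx$. By Fubini's theorem,

$$
W_1(\hat F,F_\mu)=\int_0^1|\hat Q(v)-Q(v)|\,dv\le\int_{-B}^B|\tilde F(x)-F_\mu(x)|\,dx.
$$

For a function $k$ on $(0,1]$, write $k^\vee(z)=\int_0^1k(u)e^{\iota uz}du$. Define

$$
k_j(u)=\cot(\pi u/2)\{\rho_j(-u\omega)-1\},\qquad k_0(u)=\cot(\pi u/2)\,\frac1r\sum_{j=1}^rZ_j(-u\omega).
$$

By (B.1), $\tilde F-F_\mu=E_1+E_2+E_3$ almost everywhere, where

$$
E_1(x)=\frac1{2r}\sum_{j=1}^r\big[S\{\omega(x-\mu_j)\}-\mathrm{sgn}(x-\mu_j)\big],
$$

$$
E_2(x)=\frac1{2r}\sum_{j=1}^r\mathrm{Im}\,k_j^\vee\{\omega(x-\mu_j)\},\qquad E_3(x)=\frac12\mathrm{Im}\,k_0^\vee(\omega x).
$$

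Lemma 3 gives $\int|E_1|\le\pi/(2\omega)$.

For $E_2$, note that $|\cot(\pi u/2)|\le C/u$ and that its derivative is at most $C/u^2$ in absolute value. By (B.2), $k_j$ vanishes at both endpoints and $|k_j|+|k_j'|\le C\zeta_j$. Its extension by zero is therefore Lipschitz. The Cauchy–Schwarz inequality and Plancherel's identity yield

$$
\int|k_j^\vee|\le\Big\{\pi\int(1+z^2)|k_j^\vee(z)|^2dz\Big\}^{1/2}\le C\zeta_j.
$$

Hence $\mathbb E\{I(\mathcal G)\int|E_2|\}\le Ct^2/(m\omega)$ by Lemma 1.

For $E_3$, (B.3) gives $\mathbb E\{I(\mathcal G)|k_0(u)|^2\}\le Ct^2Ke^{t^2}/r$ for every $u\in(0,1]$. Moreover,

$$
\int_{-B}^B|E_3|\le C\Big\{\frac B\omega\int_0^1|k_0(u)|^2du\Big\}^{1/2}.
$$

Off $\mathcal G$, the loss is at most $2B$. Altogether, for $1\le t^2\le m/1024$,

$$
\mathbb E\{W_1(\hat F,F_\mu)\}\le\frac\pi{2\omega}+\frac C\omega\bigg\{\frac{t^2}m+\Big(\frac{t^2B\omega Ke^{t^2}}r\Big)^{1/2}\bigg\}+4Bre^{-m}.\tag{C.1}
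$$

*Part (i).* The stated tuning gives $\omega/\omega_n\to1$, $t^2/m\to0$ and $\log r\ll m$. For large $n$ we have $L\le nB^2$, so $t^2B\omega\le(nB^2)^2$. Also,

$$
Ke^{t^2}/r=\exp\big[-\{L\log(nB^2)\}^{1/2}\big].
$$

Since $1\ll\log(nB^2)\ll L\le\log r$, every term of (C.1) after the first is $o(1/\omega)$.

*Part (ii).* Put $r_0=\min(r,\lceil e^{n/4096}\rceil)$, and partition the coordinates into groups with sizes in $[r_0,2r_0)$. Apply Algorithm 1 within each group, with

$$
m=\lceil n/2\rceil,\qquad t^2=\tfrac12\log(r_0/n^{1/2}).
$$

For large $n$, we have $1\le t^2\le m/1024$ and $t^2\asymp\min(\log r,n)$. Since $n^{1/2}/r_0=e^{-2t^2}$, (C.1) bounds the risk in each group by $C/\omega$. Average the estimators with weights proportional to the group sizes. The triangle inequality bounds the risk of the average by $C/\omega$.

### C.2 A Gaussian lower bound

This argument requires only $1\ll L\ll nB^2$. Let $k=\lfloor K\rfloor$ and $r'=\lfloor r/k\rfloor\le2e^L$. Take $r'$ independent Gaussian coordinates with unit variance, and repeat each $k$ times. Set the remaining coordinates to zero. The resulting law belongs to $\mathcal P(K)$. By sufficiency, the experiment consists of $r'$ independent $N(v_j,1)$ variables, where $v_j$ is $n^{1/2}$ times the corresponding mean.

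Fix $\eta>0$. Choose $\sigma$ so that $\tau=\sigma(1+\sigma^2)^{-1/2}$ satisfies $\tau(1+\eta)>1$. Put $T=(1+\eta)L^{1/2}$ and $h=2\pi/T$. Write $\phi_\sigma$ for the $N(0,\sigma^2)$ density. Let $G_+$ and $G_-$ have weights proportional to $\phi_\sigma$ on the lattices $h\mathbb Z$ and $h(\mathbb Z+1/2)$, respectively.

We use the smoothing property of discrete Gaussian laws, familiar from Micciancio and Regev (2007). Poisson summation gives, uniformly in $x$,

$$
h\sum_{l\in\mathbb Z}\phi_\tau(lh+x)=1+2\sum_{l\ge1}e^{-\tau^2l^2T^2/2}\cos(lTx)=1+O(e^{-\tau^2T^2/2}).
$$

The same estimate holds with $\phi_\sigma$ on the left, since $\sigma>\tau$. Furthermore,

$$
\phi_\sigma(v)\phi_1(z-v)=\phi_{(1+\sigma^2)^{1/2}}(z)\,\phi_\tau(v-\tau^2z).
$$

Hence both $G_+*\phi_1$ and $G_-*\phi_1$ equal $\phi_{(1+\sigma^2)^{1/2}}(z)\{1+O(e^{-\tau^2T^2/2})\}$, uniformly in $z$. Their $\chi^2$-divergence is $O(e^{-\tau^2T^2})=o(1/r')$. If the $v_j$ are drawn independently from $G_+$ or from $G_-$, the two laws of the data therefore have total variation distance $o(1)$.

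Next,

$$
r'G_\pm(|v|>n^{1/2}B)\le Cr'\exp\{-nB^2/(4\sigma^2)\}\to0.
$$

We may thus condition both priors on $|\mu|_\infty\le B$, and the distance remains $o(1)$.

The two lattices are at distance $\pi/T$. The supports $\mathcal S_+$ and $\mathcal S_-$ of the induced priors on $F_\mu$ are consequently separated in $W_1$ by at least

$$
\frac{kr'}r\cdot\frac\pi{Tn^{1/2}}=\frac{\pi\{1-o(1)\}}{(1+\eta)\omega_n}.
$$

For any estimate, its distances to $\mathcal S_+$ and $\mathcal S_-$ sum to at least this quantity. Integrate against the minimum of the two data densities. The larger of the two Bayes risks is then at least $\pi\{1-o(1)\}/\{2(1+\eta)\omega_n\}$. Letting $\eta\downarrow0$ completes part (i).

### C.3 A lower bound for every $r$

We use moment matching for binary data, as in Tian, Kong and Valiant (2017). Let the coordinates be independent with values in $\{-1,1\}$. Put $B_0=\min(B,1)$, and let $J$ be uniform on $[n+1]$. Let $G_+$ and $G_-$ be the laws of

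$$
B_0\cos\frac{2\pi J}{n+1}\quad\text{and}\quad B_0\cos\frac{2\pi(J+1/2)}{n+1}.
$$

Both sets of angles integrate trigonometric polynomials of degree at most $n$ exactly. Hence $G_+$ and $G_-$ have the same first $n$ moments. The probability of any outcome in coordinate $j$ is a polynomial in $\mu_j$ of degree at most $n$. Drawing the means independently from $G_+$ or from $G_-$ therefore gives the same law of the data.

Let $\varphi(x)$ be the distance from $x$ to the support of $G_+$. A fraction $1/3+o(1)$ of the mass of $G_-$ lies in $[-B_0/2,B_0/2]$, and $\varphi\ge c/n$ at those atoms. Thus $\int\varphi\,dG_-\ge c/n$, while $\int\varphi\,dG_+=0$.

Since $\varphi$ is 1-Lipschitz, the two Bayes risks of any $\check F$ are at least

$$
\mathbb E\int\varphi\,d\check F\quad\text{and}\quad\int\varphi\,dG_--\mathbb E\int\varphi\,d\check F,
$$

respectively. The two expectations are equal, so $\mathcal W_n\ge c/n$.

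In part (ii), every subsequence has a further subsequence on which either $\log r\ll n$ or $\log r\gtrsim n$. Section C.2 gives the required lower bound in the first case, and this section gives it in the second. $\Box$

## D Proof of Proposition 1

Exchanging $f$ and $f'$ changes the sign of each $\xi_j$. Since $U_j(-\xi)=\overline{U_j(\xi)}$, we have $\hat T(f',f)=-\hat T(f,f')$. Adding the terms indexed by $f'$ in $\hat R(f)$ and by $f$ in $\hat R(f')$ proves the first inequality.

For the second, put $s_j=s(\omega h_j)$ and

$$
\ell_j(x)=\frac{s_j+\sin[\xi_j\{x-(f_j+f_j')/2\}]}{1+s_j}.
$$

Because $\sin(\xi_jh_j/2)=s_j$, we have $\ell_j(f_j)=0$. The function $\ell_j$ is at most one and is $\omega$-Lipschitz. Hence $\ell_j(\mu_j)\le\min(1,\omega|\mu_j-f_j|)$.

With $a_j=e^{-\iota\xi_j(f_j+f_j')/2}/(1+s_j)$,

$$
d_\omega(f'-f)+\hat T(f,f')=\frac1r\sum_{j=1}^r\ell_j(\mu_j)+\mathrm{Im}\,\frac1r\sum_{j=1}^ra_j\{U_j(\xi_j)-e^{\iota\xi_j\mu_j}\}.
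$$

Let $\mathcal E$ be the largest absolute value of the last term over $f,f'\in\mathcal F$. Theorem 1 with $M=|\mathcal F|^2$ bounds its expectation on $\mathcal G$. $\Box$

## E Proof of Theorem 3

The probability bounds below depend only on the constants in Conditions 1–3 and on $\Theta$, so they are uniform over $\mathcal M_n$. By (4),

$$
A\to\infty,\qquad\omega/\omega_n\to1,\qquad m\ge A^9\log r,\qquad L\le n^\gamma A^{-10}.
$$

Choose $\theta^*\in\Theta_n$ with $|\theta^*-\theta_0|_2\le\delta$, and put $\epsilon_0=|\mu(\theta_0)|_0/r$.

*Step 1: the preliminary estimator.* Let $H_j=\sup_{\theta\in\Theta}|\bar g_j(\theta)-\mu_j(\theta)|$. Conditions 1 and 2 give $\mathbb E(H_j)\le Cm^{-1/2}$. Two applications of Markov's inequality show that, with probability at least $1-C/A$, at most $c_0r/4$ indices have $H_j>A/(2m^{1/2})$. Work on this event.

If $j$ is valid at $\theta_0$, then $|\mu_j(\theta^*)|\le C_0\delta\le A/(2m^{1/2})$ for large $n$. The count in Step 1 of Algorithm 2 is therefore at most $(\epsilon+c_0/4)r$ at $\theta^*$, and hence also at $\tilde\theta$.

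Start with the indices supplied by Condition 3 at $\tilde\theta$. Remove those that are invalid at $\theta_0$, those with $H_j>A/(2m^{1/2})$, and those with $|\bar g_j(\tilde\theta)|>Am^{-1/2}$. At least $c_0r/2$ remain. Any one of them gives

$$
c_0|\tilde\theta-\theta_0|_2\le|\mu_j(\tilde\theta)|\le\tfrac32Am^{-1/2}.
$$

Thus, w.p.a.1, $\theta^*\in\mathcal N$ and $\mathcal N$ lies within distance $\varrho=2A^2m^{-1/2}$ of $\theta_0$.

*Step 2: the candidate vectors.* By the definition of $f$,

$$
\mu(\tilde\theta)-f(\theta)=\mu(\theta)+e(\theta),\qquad e(\theta)=(\bar g-\mu)(\theta)-(\bar g-\mu)(\tilde\theta).\tag{E.1}
$$

Let $V_j=m^{-1/2}\sup_{|\theta-\theta_0|_2\le\varrho}|\mathbb G_{mj}(\theta)-\mathbb G_{mj}(\theta_0)|$. On the event of Step 1, $\max_{\theta\in\mathcal N}|e_j(\theta)|\le2V_j$. Condition 2 gives

$$
\omega\,\mathbb E(V_j)\le C(LA)^{1/2}(A^{5/2}n^{-1/2})^\gamma\le CA^3(L/n^\gamma)^{1/2}\le CA^{-2}.
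$$

Consequently,

$$
\frac\omega r\sum_{j=1}^r\max_{\theta\in\mathcal N}|e_j(\theta)|=O_{\rm p}(A^{-2}).\tag{E.2}
$$

*Step 3: coverage.* Condition on the first $m$ observations. Then $\mathcal F$ is fixed, and the remaining $y_i$ are i.i.d. with mean $\mu(\tilde\theta)$ and law in $\mathcal P(K)$. A volume comparison gives

$$
|\mathcal N|\le(1+2A^4\omega m^{-1/2})^p\le(CL^6)^p.
$$

We also have $t^2/m\le A^{-9}$, $re^{-m}\to0$ and $Ke^{t^2}/r=\exp(-L^{1/2})$. Since $A\le L$, Proposition 1 applies with $\mathcal E=O_{\rm p}(A^{-2})$. Together with (E.1) and (E.2), it yields

$$
\hat R\{f(\theta^*)\}\le\epsilon_0+C_0\omega\delta+O_{\rm p}(A^{-2})=\epsilon_0+O_{\rm p}(A^{-2}).\tag{E.3}
$$

Hence $\theta^*$ is accepted w.p.a.1, and then both $\theta_0$ and $\hat\theta_n$ belong to $\mathcal C_n$.

*Step 4: size.* Let $\theta,\theta'\in\Theta$ be within distance $\delta$ of $\vartheta,\vartheta'\in\mathcal N$, respectively. Use the Lipschitz properties of $\kappa$ and $\mu_j$, then (E.1), (E.2) and Proposition 1. Uniformly over these choices,

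$$
d_\omega\{\mu(\theta)-\mu(\theta')\}\le\tfrac12\big[\hat R\{f(\vartheta)\}+\hat R\{f(\vartheta')\}\big]+O_{\rm p}(A^{-2}).
$$

Concavity of $\kappa$ gives $d_{\omega_n}\le(\omega_n/\omega)d_\omega\le d_\omega+\omega_n/\omega-1$. Put $\eta_n=2/A+\omega_n/\omega-1$.

Taking accepted points $\vartheta$ and $\vartheta'$ proves (ii). Taking $\theta=\vartheta=\hat\theta_n$, $\theta'=\theta_0$ and $\vartheta'=\theta^*$, and using (E.3), proves (iii).

Finally, if $|\theta-\theta_0|_2\ge\pi/(c_0\omega_n)$, then Condition 3 gives $D_n(\theta,\theta_0)\ge\epsilon+c_0/2$. By (ii), no such point belongs to $\mathcal C_n$, w.p.a.1. This completes (i). $\Box$

## F Proof of Theorem 4

We match characteristic functions on an interval, as do Cai and Jin (2010) and Kotekal and Gao (2024). The exact constant comes from the interpolation formula behind Bernstein's inequality for finite differences; see Boas (1954, Chapter 11). We derive the formula below.

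Put $t=(\log r)^{1/2}$ and $a_j=n^{1/2}|f_j(\theta_n)-f_j(\theta_n')|/2$. Center the $j$th sample mean at $\{f_j(\theta_n)+f_j(\theta_n')\}/2$, multiply it by $n^{1/2}$, and change its sign if necessary. By sufficiency, we observe independent $N(v_j,1)$ variables. Moment $j$ is valid at $\theta_n$ if $v_j=a_j$, and at $\theta_n'$ if $v_j=-a_j$. Also,

$$
D_n(\theta_n,\theta_n')=\frac1r\sum_{j=1}^r\kappa(2ta_j).
$$

*Step 1: two laws for one coordinate.* Drop the index $j$. If $a=0$ or $ta\ge\pi/2$, take $G_+=G_-=(\delta_a+\delta_{-a})/2$, where $\delta_x$ is the point mass at $x$.

Otherwise, let $w$ be the odd, $4t$-periodic function with $w(\xi)=\sin(a\xi)$ on $[-t,t]$ and $w(2t-\xi)=w(\xi)$. It is $a$-Lipschitz. Its sine series contains only the frequencies $x_l=(2l+1)\pi/(2t)$, $l\ge0$, with coefficients

$$
\frac2t\int_0^t\sin(a\xi)\sin(x_l\xi)\,d\xi=(-1)^l\beta_l,\qquad\beta_l=\frac{2a\cos(at)}{t(x_l^2-a^2)}>0.
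$$

The series converges absolutely. Evaluating it at $\xi=t$ gives $\sum_l\beta_l=\sin(at)$. Hence

$$
G_+=\frac1{1+\sin(at)}\Big\{\delta_a+\sum_{l\ge0}\beta_l\,\delta_{(-1)^{l+1}x_l}\Big\}
$$

is a probability measure. Let $G_-$ be its reflection about zero. Then

$$
\int e^{\iota\xi v}(G_+-G_-)(dv)=\frac{2\iota\{\sin(a\xi)-w(\xi)\}}{1+\sin(at)}.\tag{F.1}
$$

In all cases, $G_\pm(\{\pm a\})\ge1-\kappa(2ta)$.

*Step 2: the divergence.* Fix $\eta>0$ such that $D_n(\theta_n,\theta_n')\le\epsilon-2\eta$ for large $n$. Let $G_0$ be the standard Cauchy law, and put $\tilde G_\pm=(1-\eta)G_\pm+\eta G_0$. The densities $p_\pm=\tilde G_\pm*\phi_1$ satisfy $p_\pm(z)\ge c\eta/(1+z^2)$.

Only the case $0<ta<\pi/2$ gives different densities. Put $q(\xi)=\{\sin(a\xi)-w(\xi)\}e^{-\xi^2/2}$. By (F.1) and Plancherel's identity,

$$
\chi^2(p_+,p_-)\le\frac C\eta\int(1+z^2)\{p_+(z)-p_-(z)\}^2dz\le\frac C\eta\int\{q(\xi)^2+q'(\xi)^2\}\,d\xi.
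$$

The function $\sin(a\xi)-w(\xi)$ vanishes on $[-t,t]$ and has Lipschitz constant at most $2a<\pi/t$. For $t\ge1$ and almost every $\xi$ with $|\xi|=t+u$, $u>0$, it follows that

$$
|q(\xi)|+|q'(\xi)|\le\frac Ct(1+tu)^2e^{-t^2/2-tu}.
$$

Integration gives $\chi^2(p_+,p_-)\le Ce^{-t^2}/(\eta t^3)=C/(\eta rt^3)$.

*Step 3: the priors.* Draw the $v_j$ independently from their laws $\tilde G_+$ under $\theta_n$, and from their laws $\tilde G_-$ under $\theta_n'$. The $\chi^2$-divergence between the two product densities is at most $\exp\{C/(\eta t^3)\}-1\to0$.

Under either prior, the number of invalid moments is a sum of independent indicators with mean at most $(\epsilon-\eta)r$. By Chebyshev's inequality, it is at most $\epsilon r$ w.p.a.1. Conditioning each prior on this event proves the first assertion.

Under the first mixture, a confidence set as in the theorem contains $\theta_n$ with probability at least $1-\alpha-o(1)$. By the total variation bound, the same holds for $\theta_n'$. It therefore contains both with probability at least $1-2\alpha-o(1)$ under the mixture, and hence under some component of it. $\Box$

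## G Proofs of the Corollaries

### G.1 Proof of Corollary 1

Write $d(h)=r^{-1}\sum_j\kappa(\Gamma_j^\top h)$. For a unit vector $e$, the map $v\mapsto d(ve)$ is concave and nondecreasing on $[0,\infty)$. By Condition 3, it is at least $\epsilon+c_0/2$ at $v=\pi/c_0$. In particular, the maximum defining $w_n$ is attained, and $0\le w_n\le\pi/c_0$.

If $d(ve)\le\epsilon+c_0/4$, concavity shows that the slope on $[0,v]$ is at least $c_0^2/(4\pi)$. Hence

$$
d\{(v-\eta)e\}\le d(ve)-\frac{c_0^2\eta}{4\pi},\qquad0\le\eta\le v.\tag{G.1}
$$

Apply Theorem 3 with $\gamma=1$. For $\theta,\theta'\in\mathcal C_n$, the vector $h=\omega_n(\theta-\theta')$ satisfies $d(h)\le\epsilon+\eta_n$. By (G.1), shortening $h$ by at most $4\pi\eta_n/c_0^2$ brings it into $\{d\le\epsilon\}$. Thus $u^\top h\le w_n+o(1)$. Since $\omega_n/(n\log r)^{1/2}\to1$, the upper bound follows.

For the lower bound, we may assume $\eta<w_n$. Shorten a maximizer by $\eta$ to obtain $h'$. Then $u^\top h'\ge w_n-\eta$ and $d(h')\le\epsilon-c_0^2\eta/(4\pi)$. Apply Theorem 4 with $\theta_n=0$ and $\theta_n'=h'(n\log r)^{-1/2}$.

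For a common mean, $\kappa(h)\le\epsilon$ is equivalent to $|h|\le2\arcsin\{\epsilon/(1-\epsilon)\}$. $\Box$

### G.2 Proof of Corollary 2

Let $\bar x_i=r^{-1}\sum_jx_{ij}$ and $\bar b=r^{-1}\sum_jb_j$. The variables $x_{ij}'=(x_{ij}-\bar x_i)/2$ do not involve $\psi_i$. The vectors $x_i'$ are i.i.d. with law in $\mathcal P(K)$ and coordinate means $(b_j-\bar b)/2$.

This is a common mean model with parameter $\vartheta_0=-\bar b/2\in[-B,B]$. It satisfies Conditions 1–3 with $\gamma=1$ and $c_0=1-2\epsilon$. Theorem 3 gives an estimator with $\hat\vartheta-\vartheta_0=O_{\rm p}(1/\omega_n)=o_{\rm p}(n^{-1/2})$.

Put $\check\theta=n^{-1}\sum_i\bar x_i+2\hat\vartheta$. The average of all the $e_{ij}$ has variance at most $K/(nr)=o(1/n)$, which proves the expansion. The average of the $e_{ij}$ over the valid coordinates has variance at most $2K/(nr)$, which proves the last assertion. $\Box$

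## H Proofs of Auxiliary Lemmas

### H.1 Proof of Lemma 1

At level $k$, each block has size at least $m/(2k)$. By Chebyshev's inequality, a block mean differs from $\mu_j$ by more than $8(k/m)^{1/2}$ with probability at most $1/32$. If $\mu_j\notin I_{jk}$, at least half of the blocks do so. Therefore

$$
\mathbb P(\mu_j\notin I_{jk})\le2^k32^{-k/2}\le e^{-k}.
$$

With probability at least $1-2e^{-k}$, we have $\mu_j\in I_{jl}$ for every $l\ge k$. On this event $c_j\in I_{jk}$, so $|\Delta_j|\le16(k/m)^{1/2}$. Taking $k=m$ and summing over $j$ gives the bound on $\mathbb P(\mathcal G)$.

Put $T_j=m\Delta_j^2/256$. The preceding bound implies $\mathbb P(T_j>u,\ \mathcal G)\le2e^{1-u}$ for every $u\ge0$. Since $t^2\Delta_j^2=256t^2T_j/m\le T_j/4$, integration of this tail gives both moment bounds. $\Box$

### H.2 Proof of Lemma 2

Put $\lambda_j=\xi_j/N$ and $z_j=1+\iota\lambda_j\Delta_j$. Each factor in (1) equals $z_j+\iota\lambda_j(y_{ij}-\mu_j)$. Independence over $i$ gives

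$$
\mathbb E_*\{Z_j(\xi_j)\overline{Z_k(\xi_k)}\}=e^{\iota(\xi_jc_j-\xi_kc_k)}\big\{(z_j\bar z_k+\lambda_j\lambda_k\Sigma_{jk})^N-(z_j\bar z_k)^N\big\}.
$$

With $b_{lj}=a_je^{\iota\xi_jc_j}z_j^{N-l}\lambda_j^l$, the binomial theorem yields

$$
\mathbb E_*\Big|\sum_ja_jZ_j(\xi_j)\Big|^2=\sum_{l=1}^N\binom Nl\sum_{j,k}b_{lj}\bar b_{lk}(\Sigma_{jk})^l.
$$

Let $\circ$ denote the entrywise product. By the Schur product theorem, $\Sigma^{\circ l}$ and $(KI_r-\Sigma)\circ\Sigma^{\circ(l-1)}$ are positive semidefinite. Since $\Sigma_{jj}\le1$, we obtain $\|\Sigma^{\circ l}\|\le K$ for every $l\ge1$. The last display is therefore at most

$$
K\sum_j|a_j|^2\big\{(|z_j|^2+\lambda_j^2)^N-|z_j|^{2N}\big\}.
$$

The expression in braces is at most $(|z_j|^2+\lambda_j^2)^N$. By the mean value theorem, it is also at most $N\lambda_j^2(|z_j|^2+\lambda_j^2)^{N-1}$. Finally,

$$
1\le|z_j|^2+\lambda_j^2\le\exp\{\lambda_j^2(1+\Delta_j^2)\},
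$$

which proves the lemma. $\Box$

### H.3 Proof of Lemma 3

Let $x>0$. Apply Cauchy's theorem to $\cot(\pi u/2)e^{\iota ux}$ on the half-strip $0\le\mathrm{Re}\,u\le1$, $\mathrm{Im}\,u\ge0$, with a small quarter-disc at the origin removed. The arc from the real axis to the imaginary axis contributes $\iota$ in the limit. The integral along the imaginary axis is real. On the line $u=1+\iota v$, we have $\cot(\pi u/2)\,du=\tanh(\pi v/2)\,dv$. Taking imaginary parts gives

$$
S(x)=1-\sin x\int_0^\infty\tanh(\pi v/2)e^{-vx}dv.
$$

Since $\int_0^\infty|\sin x|e^{-vx}dx=\coth(\pi v/2)/(1+v^2)$, Tonelli's theorem yields

$$
\int_0^\infty|S(x)-1|\,dx=\int_0^\infty\frac{dv}{1+v^2}=\frac\pi2.
$$

The function $S$ is odd, so the integral over $\mathbb R$ equals $\pi$. $\Box$
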